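# On a short proof of consistency for geostatistical estimates via local Karhunen–Loève expansion

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the consistency theorem of Chu, Wang and Zhu (2014). The theorem concerns a local maximizer of a block likelihood for a Gaussian spatial linear model, with known measurement error variance and a working covariance of bounded rank in a growing basis. We obtain the same rates under a subset of the original conditions: bounded covariance eigenvalues, an accurate and locally identifiable working model, and bounds on the basis and the design. The mixing condition is not needed. Two points that the original statement leaves imprecise, the radius in the identifiability condition and the boundedness of the target eigenvalues, are read as the original proof requires. Our argument expands the inverse covariance matrix in a geometric series and applies the Cauchy–Schwarz inequality to each term. Two variance calculations then take the place of exponential inequalities and covering arguments.

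*Keywords*: Block likelihood; Consistency; Geostatistics; Neumann series; Semiparametric methods

## 1. Introduction

Likelihood inference for a spatial linear model classically relies on a parametric covariance function (Mardia and Marshall, 1984), and its cost can be reduced by treating blocks of data as independent (Caragea and Smith, 2007). Chu *et al.* (2014) combined blocking with the reduced rank models of functional data analysis (James *et al.*, 2000; Peng and Paul, 2009), so that no parametric form is required. Their main theorem gives convergence rates for the resulting estimates of the regression coefficients, eigenfunctions and eigenvalues. The difficulty is to control the likelihood uniformly over a non-linear set of growing dimension when the blocks are dependent.

For independent curves with mean 0, Paul and Peng (2009) obtained such control from the local geometry of the Stiefel manifold, tail bounds and a covering argument. He *et al.* (2024) treated penalized estimates and more general losses, again for independent curves. They removed a logarithmic factor from the rate by developing empirical process bounds on the manifold. The only proof that we know for dependent subdomains is that of Chu *et al.* (2014). It follows Paul and Peng (2009), and combines expansions of the exponential map, a Bernstein inequality for mixing arrays (Sun and Lahiri, 2006) and a finite net, with four supporting lemmas deferred to a supplement.

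In this paper, we prove the theorem of Chu *et al.* (2014) from second moments alone, under the conditions listed in Section 4. Near the target, the change in each block of the working covariance matrix factors through one small matrix that is common to all blocks. Each term of the Neumann series for the inverse is therefore linear in a tensor power of that matrix, and the Cauchy–Schwarz inequality separates the parameter from the data. The resulting maximal inequality is used once for the covariance parameters and once for the regression coefficients.

Several ingredients are borrowed. The comparison of the likelihood on a small sphere with its value at the centre, and its decomposition into divergence, bias and noise, are those of Paul and Peng (2009) and Chu *et al.* (2014). Bounding Gaussian quadratic forms through the largest eigenvalue of the covariance matrix is standard in increasing domain asymptotics (see, for example, Bachoc (2020)). In learning theory, Bartlett and Mendelson (2002) bounded suprema over Hilbert space balls by the Cauchy–Schwarz inequality, and Shalev-Shwartz *et al.* (2011) linearized scalar power series by tensor powers. Our contribution is the factorization that makes these devices apply to the block likelihood, and the proof that results.

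Sections 2 and 3 recall the model and the estimates. Section 4 states the assumptions and results, and relates them to the original ones. Complete proofs are in Appendices A–C.

## 2. Random-field model

Consider a random field on a domain $R\subset\mathbb R^d$ of the form

$$
y(\mathbf s)=\mathbf x(\mathbf s)^{\mathrm T}\boldsymbol\beta_0+\varepsilon_1(\mathbf s)+\varepsilon_2(\mathbf s). \tag{1}
$$

Here $\mathbf x(\mathbf s)$ holds a fixed number $p$ of non-random covariates, $\varepsilon_1$ is a Gaussian process with mean 0 and $\varepsilon_2$ is independent Gaussian white noise. As in theorem 1 of Chu *et al.* (2014), the variance of $\varepsilon_2$ is known and is scaled to 1.

The domain is divided into translates $R_1,\ldots,R_K$ of one subdomain. On each of them, the Karhunen–Loève expansion of $\varepsilon_1$ is truncated at $J$ terms, and the eigenfunctions are represented in a basis of $M\ge J$ functions. The coefficients form a matrix $\mathbf B$ in the Stiefel manifold

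$$
\mathcal S_{M,J}=\{\mathbf B\in\mathbb R^{M\times J}:\mathbf B^{\mathrm T}\mathbf B=\mathbf I\},
$$

and the eigenvalues form a $J\times J$ diagonal matrix $\boldsymbol\Lambda$ with positive diagonal entries. We write $\theta=(\mathbf B,\boldsymbol\Lambda)$.

## 3. Likelihood-based estimation

Subdomain $R_k$ contains $n_k$ fixed sampling locations, where $1\le n_k\le\bar n$ and $\sum_k n_k=N$. Let $\boldsymbol\Phi_k$ be the $n_k\times M$ matrix of basis functions evaluated there. Stack the responses and covariates, subdomain by subdomain, into $\mathbf y$ and $\mathbf X$. Then $\mathbf e=\mathbf y-\mathbf X\boldsymbol\beta_0$ is $N(\mathbf 0,\boldsymbol\Sigma_0)$ for a matrix $\boldsymbol\Sigma_0$ whose diagonal blocks we denote by $\boldsymbol\Sigma_{0k}$. Its other blocks need not vanish.

The working covariance matrix is

$$
\boldsymbol\Sigma=\boldsymbol\Sigma(\theta)=\operatorname{diag}(\boldsymbol\Sigma_1,\ldots,\boldsymbol\Sigma_K),\qquad
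\boldsymbol\Sigma_k=\mathbf I+\boldsymbol\Phi_k\mathbf B\boldsymbol\Lambda\mathbf B^{\mathrm T}\boldsymbol\Phi_k^{\mathrm T},
$$

and the criterion in equation (4) of Chu *et al.* (2014) is

$$
L_K(\boldsymbol\beta,\theta)=(2K)^{-1}\{(\mathbf y-\mathbf X\boldsymbol\beta)^{\mathrm T}\boldsymbol\Sigma^{-1}(\mathbf y-\mathbf X\boldsymbol\beta)+\log|\boldsymbol\Sigma|\}. \tag{2}
$$

For given $\theta$, it is minimized by the generalized least squares estimate

$$
\hat{\boldsymbol\beta}(\theta)=(\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf X)^{-1}\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf y .
$$

## 4. Theoretical aspect

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, spectral and Frobenius norms. Limits are taken as $K\to\infty$, with $M$ and $\bar n$ allowed to vary, and

$$
a_K=\{\bar n^2M\log(K)/K\}^{1/2}.
$$

The target parameter is $\theta^*=(\mathbf B^*,\boldsymbol\Lambda^*)$, and an asterisk denotes evaluation at $\theta^*$. The neighbourhood $\Theta(\rho)$ of $\theta^*$ with radius $\rho$, and the corresponding sphere $\partial\Theta(\rho)$, are those of Chu *et al.* (2014) and are defined in Appendix A.

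The conditions below are required for all large $K$, with positive constants $c_1,c_2,d_1,C_1$ and $C_2$.

*Assumption 1.* $J\le c_1$ and $\|\boldsymbol\Sigma_0\|_2\le c_1$.

*Assumption 2.* $\|\boldsymbol\Lambda^*\|_2\le c_1$ and $\max_k\|\boldsymbol\Sigma_{0k}-\boldsymbol\Sigma_k^*\|_{\mathrm F}\le c_2a_K$.

*Assumption 3.* For each constant $c>0$, once $K$ is sufficiently large,

$$
K^{-1}\sum_{k=1}^K\|\boldsymbol\Sigma_k-\boldsymbol\Sigma_k^*\|_{\mathrm F}^2\ge d_1(ca_K)^2\qquad\text{for all }\theta\in\partial\Theta(ca_K).
$$

*Assumption 4.* $\max_k\|\boldsymbol\Phi_k\|_2^2=O(\bar nM)$.

*Assumption 5.* $\bar n^4M^2\log(K)=o(K)$.

*Assumption 6.* The eigenvalues of $\mathbf X^{\mathrm T}\mathbf X/N$ lie in $[C_1,C_2]$.

Each condition is taken from Chu *et al.* (2014), some in a weakened form.

| Here | Source in Chu *et al.* (2014) |
|---|---|
| Assumption 1 | Assumption 1, whose bounds on the eigenvalues and their gaps also bound $J$ |
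| Assumption 2 | Assumption 4, with its error bound relaxed by a factor $\bar n$ |
| Assumption 3 | The lower bound in assumption 5, without its factor $\underline n^2$ |
| Assumption 4 | Inequality (8) in assumption 6 |
| Assumption 5 | The last part of assumption 8 |
| Assumption 6 | Assumption 9 |

We use none of their remaining conditions, which include smoothness and mixing, nor do we use stationarity. Two points of interpretation should be made explicit.

First, their assumption 5 cannot hold exactly as printed. It attaches bounds of order $a_K^2$ to a neighbourhood of fixed radius, and that neighbourhood contains points with $\theta=\theta^*$, at which the lower bound fails. Their proof works at radius $ca_K$ with $c$ large. We read the condition at that radius, with the squared radius in the bound, and we need it for only one value of $c$.

Second, they do not list a bound on $\boldsymbol\Lambda^*$ separately. They take $\theta^*$ to be an optimal parameter, which in Paul and Peng (2009) means that it approximates the true covariance kernel in Hilbert–Schmidt norm, so $\boldsymbol\Lambda^*$ is bounded. Their proof also needs this bound, to convert a relative error in $\boldsymbol\Lambda$ into an absolute error.

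With these readings, the following result contains theorem 1 of Chu *et al.* (2014).

**Theorem 1.** *Under model (1) and assumptions 1–6, there are estimates $(\hat{\boldsymbol\beta},\hat{\mathbf B},\hat{\boldsymbol\Lambda})$ that form a local minimizer of criterion (2) with probability tending to 1, and that satisfy*

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(N^{-1/2}),\qquad
\|\hat{\mathbf B}-\mathbf B^*\|_{\mathrm F}=O_p(a_K),\qquad
\|\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda^*\|_{\mathrm F}=O_p(a_K).
$$

As in the original statement, the minimizer is local and the rates hold in probability. The original proof also aims at polynomial bounds on the exceptional probabilities, which are not part of the theorem and which we do not claim.

The rate for $\hat{\boldsymbol\beta}$ needs some care because the weights depend on the data. A variance calculation at fixed $\theta$ does not suffice, and neither in general does consistency of a high dimensional weight matrix (Bai *et al.*, 2021). Our bound is uniform in $\theta$. It also shows that estimating the weights has no first-order effect.

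**Corollary 1.** *Under the conditions of theorem 1, the estimate constructed in its proof satisfies $\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}(\theta^*)=o_p(N^{-1/2})$. Moreover, $\boldsymbol\Gamma^{-1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\to N(\mathbf 0,\mathbf I)$ in distribution, where $\boldsymbol\Gamma=\operatorname{var}\{\hat{\boldsymbol\beta}(\theta^*)\}$.*

## Appendix A: Neighbourhood of the target parameter

A tangent vector to $\mathcal S_{M,J}$ at $\mathbf B^*$ has the form $\mathbf U=\mathbf B^*\mathbf A+\mathbf C$, with $\mathbf A^{\mathrm T}=-\mathbf A$ and $\mathbf B^{*\mathrm T}\mathbf C=\mathbf 0$. Put

$$
\mathbf S(\mathbf U)=\mathbf B^*\mathbf A\mathbf B^{*\mathrm T}+\mathbf C\mathbf B^{*\mathrm T}-\mathbf B^*\mathbf C^{\mathrm T},\qquad
\mathbf G(\mathbf U)=\exp\{\mathbf S(\mathbf U)\}\mathbf B^* .
$$

The matrix $\mathbf S(\mathbf U)$ is skew symmetric and linear in $\mathbf U$. It satisfies $\mathbf S(\mathbf U)\mathbf B^*=\mathbf U$ and $\|\mathbf S(\mathbf U)\|_{\mathrm F}^2=\|\mathbf A\|_{\mathrm F}^2+2\|\mathbf C\|_{\mathrm F}^2\le2\|\mathbf U\|_{\mathrm F}^2$.

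The map $\mathbf G$ is the exponential map of Edelman *et al.* (1998). Writing $\mathbf S(\mathbf U)$ in the basis formed by $\mathbf B^*$ and the orthonormal factor of a QR-decomposition of $\mathbf C$ gives formula (9) of Chu *et al.* (2014). With $\mathbf D$ ranging over diagonal matrices, define

$$
\Theta(\rho)=\{(\mathbf G(\mathbf U),\exp(\mathbf D)\boldsymbol\Lambda^*):\|\mathbf U\|_{\mathrm F}^2+\|\mathbf D\|_{\mathrm F}^2\le\rho^2\},
$$

and let $\partial\Theta(\rho)$ be the subset obtained with equality. The next lemma is all that we need from this parameterization.

**Lemma 1.** *Let $\rho<\tfrac12$ and $\|\boldsymbol\Lambda^*\|_2\le c_1$. Then $\Theta(\rho)$ is compact, and each of its points outside $\partial\Theta(\rho)$ is an interior point. On $\Theta(\rho)$,*

$$
\|\mathbf B-\mathbf B^*\|_{\mathrm F}\le\rho,\qquad
\|\boldsymbol\Lambda-\boldsymbol\Lambda^*\|_{\mathrm F}\le2c_1\rho,\qquad
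\|\mathbf B\boldsymbol\Lambda^{1/2}-\mathbf B^*\boldsymbol\Lambda^{*1/2}\|_{\mathrm F}\le2c_1^{1/2}\rho .
$$

*Proof.* Compactness follows from continuity. Write $\mathbf S=\mathbf S(\mathbf U)$, so that $\exp(t\mathbf S)$ is orthogonal. The first bound follows from $\mathbf G(\mathbf U)-\mathbf B^*=\int_0^1\exp(t\mathbf S)\mathbf U\,\mathrm dt$. The other two follow from $|\exp(x)-1|\le2|x|$ for $|x|\le1$ and from

$$
\mathbf B\boldsymbol\Lambda^{1/2}-\mathbf B^*\boldsymbol\Lambda^{*1/2}=\mathbf B\{\exp(\mathbf D/2)-\mathbf I\}\boldsymbol\Lambda^{*1/2}+(\mathbf B-\mathbf B^*)\boldsymbol\Lambda^{*1/2}.
$$

The derivative of $\mathbf G$ at $\mathbf U$ in a direction $\mathbf U'\ne\mathbf 0$ is $\int_0^1\exp(t\mathbf S)\,\mathbf S(\mathbf U')\exp\{(1-t)\mathbf S\}\mathbf B^*\,\mathrm dt$. Since $\|\exp(t\mathbf S)-\mathbf I\|_2\le t\|\mathbf S\|_2$, it differs from $\mathbf U'$ by at most

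$$
\|\mathbf S\|_2\|\mathbf S(\mathbf U')\|_{\mathrm F}\le2\|\mathbf U\|_{\mathrm F}\|\mathbf U'\|_{\mathrm F}<\|\mathbf U'\|_{\mathrm F}.
$$

The derivative is thus injective. By the inverse function theorem, $\mathbf G$ is an open map from $\{\|\mathbf U\|_{\mathrm F}<\frac12\}$ into $\mathcal S_{M,J}$. The map $\mathbf D\mapsto\exp(\mathbf D)\boldsymbol\Lambda^*$ is also open, which proves the claim about interior points. $\square$

## Appendix B: Proof of theorem 1

Set

$$
\kappa=c_1+1,\qquad c=16\kappa^2c_2d_1^{-1/2},\qquad\Theta=\Theta(ca_K),\qquad m=\bar nM^{1/2}.
$$

Assumption 5 states that $ma_K\to0$, so $a_K\to0$ as well. We take $K$ large throughout. Then lemma 1 applies to $\Theta$, and assumptions 1 and 2 give $\|\boldsymbol\Sigma^*\|_2\le\kappa$. Define the block diagonal matrices

$$
\boldsymbol\Delta=\boldsymbol\Sigma-\boldsymbol\Sigma^*,\qquad\boldsymbol\Omega=\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma^{*-1}=-\boldsymbol\Sigma^{-1}\boldsymbol\Delta\boldsymbol\Sigma^{*-1}.
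$$

Every working covariance matrix has eigenvalues at least 1, so $\|\boldsymbol\Omega\|_{\mathrm F}\le\|\boldsymbol\Delta\|_{\mathrm F}$ and $\|\boldsymbol\Omega\|_2\le\|\boldsymbol\Delta\|_2$.

### B.1. A factorization and a maximal inequality

**Lemma 2.** *There are non-random matrices $\mathbf Z_k$, free of $\theta$, and a number $\tau=O(ma_K)$ with the following property. For each $\theta\in\Theta$ there is a matrix $\mathbf T$, free of $k$, such that*

$$
\boldsymbol\Delta_k=\mathbf Z_k\mathbf T\mathbf Z_k^{\mathrm T},\qquad\|\mathbf Z_k\|_{\mathrm F}\le1,\qquad\|\mathbf T\|_{\mathrm F}\le\tau .
$$

*Proof.* Let $\mathbf F=\mathbf B^*\boldsymbol\Lambda^{*1/2}$ and $\mathbf H=\mathbf B\boldsymbol\Lambda^{1/2}-\mathbf F$, so that

$$
\boldsymbol\Delta_k=\boldsymbol\Phi_k(\mathbf F\mathbf H^{\mathrm T}+\mathbf H\mathbf F^{\mathrm T}+\mathbf H\mathbf H^{\mathrm T})\boldsymbol\Phi_k^{\mathrm T}.
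$$

The matrix $\boldsymbol\Phi_k\mathbf F$ has $J$ columns and $(\boldsymbol\Phi_k\mathbf F)(\boldsymbol\Phi_k\mathbf F)^{\mathrm T}=\boldsymbol\Sigma_k^*-\mathbf I$, so $\|\boldsymbol\Phi_k\mathbf F\|_{\mathrm F}^2\le J\kappa$. By assumption 4, $\|\boldsymbol\Phi_k\|_{\mathrm F}^2\le\bar n\|\boldsymbol\Phi_k\|_2^2=O(m^2)$ uniformly in $k$. For a sufficiently large constant $z$, the matrices

$$
\mathbf Z_k=z^{-1}\begin{pmatrix}\boldsymbol\Phi_k\mathbf F&m^{-1}\boldsymbol\Phi_k\end{pmatrix},\qquad
\mathbf T=z^2\begin{pmatrix}\mathbf 0&m\mathbf H^{\mathrm T}\\ m\mathbf H&m^2\mathbf H\mathbf H^{\mathrm T}\end{pmatrix}
$$

therefore satisfy the first two claims. The third holds because $m\|\mathbf H\|_{\mathrm F}\le2c_1^{1/2}c\,ma_K\to0$ by lemma 1. $\square$

In particular, $\|\boldsymbol\Delta\|_2\le\tau\to0$ on $\Theta$, and we may suppose that $\tau\le\frac12$.

**Lemma 3.** *Let $\ell$ be a random linear functional on the matrices $\mathbf Q=\operatorname{diag}(\mathbf Q_1,\ldots,\mathbf Q_K)$ with $n_k\times n_k$ blocks. Suppose that there are constants $w_k\ge0$ such that $E\{\ell(\mathbf Q)^2\}\le\sum_kw_k\|\mathbf Q_k\|_{\mathrm F}^2$ for every non-random $\mathbf Q$. Then*

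$$
E\Big\{\sup_{\theta\in\Theta}|\ell(\boldsymbol\Omega)|\Big\}\le2\tau\Big(\sum_{k=1}^Kw_k\Big)^{1/2}.
$$

*Proof.* Let $\mathbf P=\boldsymbol\Sigma^{*-1}$. Since $\|\mathbf P\boldsymbol\Delta\|_2\le\frac12$,

$$
\boldsymbol\Omega=\sum_{j\ge1}(-1)^j(\mathbf P\boldsymbol\Delta)^j\mathbf P. \tag{3}
$$

Index the entries of $\mathbf T$ as $t_i$, where $i=(u,v)$. Let $\mathbf V_{k,i}=\mathbf P_k\mathbf z_{k,u}\mathbf z_{k,v}^{\mathrm T}$, where $\mathbf z_{k,u}$ is column $u$ of $\mathbf Z_k$. By lemma 2,

$$
\mathbf P_k\boldsymbol\Delta_k=\sum_it_i\mathbf V_{k,i},\qquad\sum_it_i^2\le\tau^2,\qquad\sum_i\|\mathbf V_{k,i}\|_{\mathrm F}^2\le\|\mathbf Z_k\|_{\mathrm F}^4\le1 .
$$

Fix $j$. For $\alpha=(i_1,\ldots,i_j)$, put $t_\alpha=t_{i_1}\cdots t_{i_j}$, and let $\mathbf Q_\alpha$ be the block diagonal matrix with blocks $\mathbf Q_{\alpha,k}=\mathbf V_{k,i_1}\cdots\mathbf V_{k,i_j}\mathbf P_k$. This matrix is non-random and free of $\theta$. Multiplying out, and using submultiplicativity of the Frobenius norm and $\|\mathbf P_k\|_2\le1$, we obtain

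$$
(\mathbf P\boldsymbol\Delta)^j\mathbf P=\sum_\alpha t_\alpha\mathbf Q_\alpha,\qquad\sum_\alpha t_\alpha^2\le\tau^{2j},\qquad\sum_\alpha\|\mathbf Q_{\alpha,k}\|_{\mathrm F}^2\le1 .
$$

The Cauchy–Schwarz inequality now gives

$$
\sup_{\theta\in\Theta}\big|\ell\{(\mathbf P\boldsymbol\Delta)^j\mathbf P\}\big|\le\tau^j\Big\{\sum_\alpha\ell(\mathbf Q_\alpha)^2\Big\}^{1/2}.
$$

By Jensen's inequality and the hypothesis on $\ell$, the right-hand side has expectation at most $\tau^j(\sum_kw_k)^{1/2}$. Summing over $j$ in series (3) completes the proof. $\square$

### B.2. The regression coefficients

Let $\mathbf x$ be a column of $\mathbf X$, with blocks $\mathbf x_k$. Assumption 6 gives $\|\mathbf x\|^2\le C_2N$, and assumption 1 gives

$$
E\{(\mathbf x^{\mathrm T}\mathbf Q\mathbf e)^2\}\le c_1\|\mathbf Q^{\mathrm T}\mathbf x\|^2\le c_1\sum_k\|\mathbf x_k\|^2\|\mathbf Q_k\|_{\mathrm F}^2 .
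$$

The first inequality, with $\mathbf Q=\boldsymbol\Sigma^{*-1}$, shows that $\|\mathbf X^{\mathrm T}\boldsymbol\Sigma^{*-1}\mathbf e\|=O_p(N^{1/2})$. Lemma 3, with $w_k=c_1\|\mathbf x_k\|^2$, shows that

$$
\sup_{\theta\in\Theta}\|\mathbf X^{\mathrm T}\boldsymbol\Omega\mathbf e\|=O_p(\tau N^{1/2}). \tag{4}
$$

Thus $\mathbf g=\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf e$ is $O_p(N^{1/2})$ uniformly on $\Theta$. Since $\|\boldsymbol\Sigma\|_2\le\kappa+1$, the eigenvalues of $\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf X$ are at least $C_1N/(\kappa+1)$. Put $q(\theta)=\mathbf g^{\mathrm T}(\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf X)^{-1}\mathbf g$ and note that $\hat{\boldsymbol\beta}(\theta)-\boldsymbol\beta_0=(\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf X)^{-1}\mathbf g$. It follows that

$$
\sup_{\theta\in\Theta}\|\hat{\boldsymbol\beta}(\theta)-\boldsymbol\beta_0\|=O_p(N^{-1/2}),\qquad\sup_{\theta\in\Theta}q(\theta)=O_p(1). \tag{5}
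$$

### B.3. The covariance parameters

The profile criterion is

$$
\mathcal L(\theta)=2K\,L_K\{\hat{\boldsymbol\beta}(\theta),\theta\}=\mathbf e^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf e+\log|\boldsymbol\Sigma|-q(\theta).
$$

Hence $\mathcal L(\theta)-\mathcal L(\theta^*)=\mathrm I+\mathrm{II}+\mathrm{III}-q(\theta)+q(\theta^*)$, where

$$
\begin{aligned}
\mathrm I&=\operatorname{tr}(\boldsymbol\Omega\boldsymbol\Sigma^*)+\log|\boldsymbol\Sigma|-\log|\boldsymbol\Sigma^*|,\\
\mathrm{II}&=\operatorname{tr}\{\boldsymbol\Omega(\boldsymbol\Sigma_0-\boldsymbol\Sigma^*)\},\\
\mathrm{III}&=\mathbf e^{\mathrm T}\boldsymbol\Omega\mathbf e-\operatorname{tr}(\boldsymbol\Omega\boldsymbol\Sigma_0).
\end{aligned}
$$

For term I, let $\nu_1,\ldots,\nu_N$ be the eigenvalues of $\boldsymbol\Sigma^{*-1/2}\boldsymbol\Delta\boldsymbol\Sigma^{*-1/2}$. They satisfy $|\nu_i|\le\frac12$ and $\sum_i\nu_i^2\ge\|\boldsymbol\Delta\|_{\mathrm F}^2/\kappa^2$. Therefore

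$$
\mathrm I=\sum_i\Big\{\log(1+\nu_i)-\frac{\nu_i}{1+\nu_i}\Big\}=\sum_i\int_0^{\nu_i}\frac{t\,\mathrm dt}{(1+t)^2}\ge\frac18\sum_i\nu_i^2\ge\frac{\|\boldsymbol\Delta\|_{\mathrm F}^2}{8\kappa^2}.
$$

For term II, only the diagonal blocks of $\boldsymbol\Sigma_0$ contribute, so assumption 2 gives

$$
|\mathrm{II}|\le\sum_k\|\boldsymbol\Omega_k\|_{\mathrm F}\|\boldsymbol\Sigma_{0k}-\boldsymbol\Sigma_k^*\|_{\mathrm F}\le c_2K^{1/2}a_K\|\boldsymbol\Delta\|_{\mathrm F}.
$$

For term III, take $\ell(\mathbf Q)=\mathbf e^{\mathrm T}\mathbf Q\mathbf e-\operatorname{tr}(\mathbf Q\boldsymbol\Sigma_0)$. With $\mathbf Q_{\mathrm s}=(\mathbf Q+\mathbf Q^{\mathrm T})/2$, the variance formula for a Gaussian quadratic form gives

$$
E\{\ell(\mathbf Q)^2\}=2\|\boldsymbol\Sigma_0^{1/2}\mathbf Q_{\mathrm s}\boldsymbol\Sigma_0^{1/2}\|_{\mathrm F}^2\le2c_1^2\sum_k\|\mathbf Q_k\|_{\mathrm F}^2 .
$$

Apply lemma 3 with $w_k=2c_1^2$. Since $m=a_K\{K/\log(K)\}^{1/2}$,

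$$
\sup_{\theta\in\Theta}|\mathrm{III}|=O_p(K^{1/2}ma_K)=O_p\{Ka_K^2\log(K)^{-1/2}\}=o_p(Ka_K^2).
$$

By expression (5), the terms in $q$ are also uniformly $o_p(Ka_K^2)$, because $Ka_K^2\ge\log(K)$.

On $\partial\Theta$, assumption 3 and the choice of $c$ give $\|\boldsymbol\Delta\|_{\mathrm F}\ge16\kappa^2c_2K^{1/2}a_K$, and so

$$
\mathrm I+\mathrm{II}\ge\|\boldsymbol\Delta\|_{\mathrm F}\Big(\frac{\|\boldsymbol\Delta\|_{\mathrm F}}{8\kappa^2}-c_2K^{1/2}a_K\Big)\ge16\kappa^2c_2^2Ka_K^2 .
$$

Consequently,

$$
P\Big\{\inf_{\theta\in\partial\Theta}\mathcal L(\theta)>\mathcal L(\theta^*)\Big\}\to1. \tag{6}
$$

Let $\hat\theta=(\hat{\mathbf B},\hat{\boldsymbol\Lambda})$ be a measurable minimizer of the continuous function $\mathcal L$ on the compact set $\Theta$, and let $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}(\hat\theta)$. This pair minimizes $L_K$ over $\mathbb R^p\times\Theta$. On the event in expression (6), $\hat\theta\notin\partial\Theta$, so $\hat\theta$ is an interior point by lemma 1 and the pair is a local minimizer of criterion (2). Expression (5) gives the rate for $\hat{\boldsymbol\beta}$, and lemma 1 gives $\|\hat{\mathbf B}-\mathbf B^*\|_{\mathrm F}\le ca_K$ and $\|\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda^*\|_{\mathrm F}\le2c_1ca_K$. This proves theorem 1. $\square$

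## Appendix C: Proof of corollary 1

Write $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}(\theta^*)$, and evaluate $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ at $\hat\theta$. Subtracting the two sets of normal equations gives

$$
\mathbf X^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf X(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})=\mathbf X^{\mathrm T}\boldsymbol\Omega\mathbf e-\mathbf X^{\mathrm T}\boldsymbol\Omega\mathbf X(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0).
$$

By expressions (4) and (5) and the bound $\|\mathbf X^{\mathrm T}\boldsymbol\Omega\mathbf X\|_2\le C_2N\tau$, the right-hand side is $O_p(\tau N^{1/2})$. Hence $\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}=O_p(\tau N^{-1/2})=o_p(N^{-1/2})$.

The vector $\tilde{\boldsymbol\beta}$ is exactly $N(\boldsymbol\beta_0,\boldsymbol\Gamma)$. Model (1) implies that $\boldsymbol\Sigma_0\ge\mathbf I$ in the positive semidefinite order, so the Gauss–Markov theorem gives

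$$
\boldsymbol\Gamma\ge(\mathbf X^{\mathrm T}\boldsymbol\Sigma_0^{-1}\mathbf X)^{-1}\ge(C_2N)^{-1}\mathbf I .
$$

Thus $\boldsymbol\Gamma^{-1/2}(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})=o_p(1)$, and the normal limit follows. $\square$
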